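# A short proof of the convergence criterion for Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov characterized the weakness sequences for which every realization of the Weak Greedy Algorithm converges, for all real Hilbert spaces, dictionaries and initial elements. We give a short self-contained proof of his theorem. The main simplification is in the counterexample. An orthogonal component of the initial element absorbs all inconvenient steps, and the remaining steps turn plane vectors through explicit angles.

## 1. Introduction

This note gives a short proof of Temlyakov's criterion [T2] for convergence of the Weak Greedy Algorithm (WGA). Both directions are proved from the definitions, and no result quoted in this section is used later.

Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D\subset H$ of unit vectors whose linear span is dense. A *weakness sequence* is any sequence $\tau=\{t_n\}_{n=1}^\infty$ in $[0,1]$.

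**Weak Greedy Algorithm.** *Given $f\in H$, put $f_0:=f$. For $n=1,2,\dots$ choose $\varphi_n\in\mathcal D$ with*
$$|\langle f_{n-1},\varphi_n\rangle|\ge t_n\sup_{g\in\mathcal D}|\langle f_{n-1},g\rangle|, \tag{1.1}$$
*and put*
$$f_n:=f_{n-1}-\langle f_{n-1},\varphi_n\rangle\varphi_n. \tag{1.2}$$

Any infinite sequence of such choices is a *realization* of the WGA. It *converges* if $\|f_n\|\to0$, that is, if the approximants $f-f_n$ tend to $f$.

Convergence for constant positive $\tau$ goes back to Jones [J] and to Rejtö and Walter [RW]. General weakness sequences were introduced in [T1]. The first assertion below comes from that paper, and the second is due to Livshits and Temlyakov [LT].

**Theorem A.** *If $\sum_n t_n/n=\infty$, then all realizations converge, for all $H$, $\mathcal D$ and $f$. For nonincreasing $\tau$ the converse also holds.*

The answer for arbitrary $\tau$ involves the following class. We write $\tau\in\mathcal V$ if there are integers $0=q_0<q_1<\dots$ such that
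$$\sum_{s=1}^\infty\frac{2^s}{q_s-q_{s-1}}<\infty
\qquad\text{and}\qquad
\sum_{s=1}^\infty2^{-s}\sum_{n=1}^{q_s}t_n^2<\infty. \tag{1.3}$$

**Theorem 1.1** (Temlyakov [T2]). *Let $\tau$ be a weakness sequence. Every realization of the WGA converges, for every real Hilbert space $H$, dictionary $\mathcal D$ and $f\in H$, if and only if $\tau\notin\mathcal V$.*

**Remark 1.1.** For integers $0=q_0<q_1<\dots$ put
$$Q_s:=\{q_{s-1}+1,\dots,q_s\},\qquad
\varepsilon_s:=\frac{2^s}{|Q_s|}+2^{-s}\sum_{n\in Q_s}t_n^2 .$$
Changing the order of summation shows that the second series in (1.3) equals $2\sum_s2^{-s}\sum_{n\in Q_s}t_n^2$. Hence (1.3) is equivalent to $\sum_s\varepsilon_s<\infty$.

Borodin and Kopecká [BK] extended the criterion to projections onto uniformly quasi-symmetric families of convex sets. Novikov [N] showed that $\tau\notin\mathcal V$ is equivalent to divergence of $\sum_s(2^{-s}\sum_{2^s\le n<2^{s+1}}t_n^2)^{1/2}$, a condition known from [LT] to be sufficient for convergence. Both papers rely on [T2] for the counterexample, and we know of no other construction that covers all $\tau\in\mathcal V$.

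The counterexample in [T2] repeatedly splits each coordinate of the residual in two, by a procedure called the Equalizer. That procedure has to follow the irregular sequence $\tau$. It therefore needs a regularization of $\tau$, a stopping rule with a special final step, separate treatment of large $t_n$, and estimates of its running time.

We keep the idea of splitting, but split only at selected times when $t_n$ is small. At every other time the algorithm removes a coordinate placed in the initial element for that purpose. Within each block $Q_s$ the splitting can then use one fixed angle. All the devices just listed become unnecessary, and every residual is given by an explicit formula.

The separate ingredients have earlier sources.

- The splitting, with its two-term dictionary elements and doubling pattern, is a constant-angle version of the Equalizer of [LT] and [T2]. Turning a vector by many small projections is a classical device; see, for example, [KP].
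- Removing prepared coordinates is the standard way to see that $\sum t_n^2=\infty$ is necessary, a fact noted in [T1]. Compare [ST, Theorem 4.1].
- In the convergence proof, the standard duality estimate (2.2) replaces Jones's Cauchy sequence argument. For such estimates see [DT] and [T3, Chapter 6].
- Lemma 2.1 is a variant of [T2, Lemma 2.1], with a more direct choice of blocks.

Section 2 treats the case $\tau\notin\mathcal V$, and Section 3 the case $\tau\in\mathcal V$.

## 2. Proof of convergence

**Lemma 2.1.** *Let $a_n\ge0$ and $\sum_n a_n^2<\infty$. Suppose that, for some constants $A,K\ge0$,*
$$t_n\le Ka_n\Big(A+\sum_{j<n}a_j\Big),\qquad n=1,2,\dots \tag{2.1}$$
*Then $\tau\in\mathcal V$.*

*Proof.* Replacing $a_n$ by $a_n+1/n$ preserves the hypotheses, so we may assume that $\sum_n a_n=\infty$. Put $q_0:=0$, and let $q_s>q_{s-1}$ be the least integer for which $\sum_{n\in Q_s}a_n\ge2^{s/2}$. By minimality,
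$$2^{s/2}\le\sum_{n\in Q_s}a_n\le2^{s/2}+\sup_n a_n .$$
By the Cauchy–Schwarz inequality, the lower bound gives
$$\frac{2^s}{|Q_s|}\le\sum_{n\in Q_s}a_n^2 .$$
Summing the upper bounds gives $\sum_{j\le q_s}a_j=O(2^{s/2})$. By (2.1), there is then a constant $C$, independent of $s$, such that $t_n\le C2^{s/2}a_n$ for $n\in Q_s$. Therefore
$$\varepsilon_s\le(1+C^2)\sum_{n\in Q_s}a_n^2,$$
and $\sum_s\varepsilon_s<\infty$. ∎

*Proof of sufficiency in Theorem 1.1.* Suppose that some realization does not converge. We show that $\tau\in\mathcal V$.

Put $a_n:=|\langle f_{n-1},\varphi_n\rangle|$. Since $\|f_n\|^2=\|f_{n-1}\|^2-a_n^2$, we have $\sum_n a_n^2<\infty$, and $\|f_n\|$ decreases to a limit $\delta>0$. Choose a finite combination $h=\sum_i c_ig_i$ of elements of $\mathcal D$ with $\|f-h\|\le\delta/2$, and put $A:=\sum_i|c_i|$. The vector
$$f_{n-1}-(f-h)=h-\sum_{j<n}\langle f_{j-1},\varphi_j\rangle\varphi_j$$
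is a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $A+\sum_{j<n}a_j$. Taking its inner product with $f_{n-1}$, we obtain
$$\frac{\delta^2}{2}\le\|f_{n-1}\|\Big(\|f_{n-1}\|-\frac\delta2\Big)
\le\Big(A+\sum_{j<n}a_j\Big)\sup_{g\in\mathcal D}|\langle f_{n-1},g\rangle|. \tag{2.2}$$
Multiplying by $t_n$ and using (1.1) gives (2.1) with $K=2/\delta^2$. By Lemma 2.1, $\tau\in\mathcal V$. ∎

## 3. Construction of a divergent realization

Let $H$ have an orthonormal basis $\{e_j\}_{j\ge1}\cup\{d_n\}_{n\ge1}$. Let $\mathcal D$ consist of all vectors $\alpha e-\beta e'$, where $e,e'$ are distinct basis vectors, $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. This set contains the basis, so it is a dictionary. Two numbers in $[0,M]$ differ by at most $M$, and hence
$$\sup_{g\in\mathcal D}|\langle x,g\rangle|\le M
\quad\text{if all coordinates of $x$ lie in $[0,M]$.} \tag{3.1}$$

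**Splitting in $m$ steps.** Let $e,e'$ be distinct basis vectors. Put $\theta:=\pi/(4m)$, $\lambda(m):=\cos^m\theta$, and
$$u_k:=\cos(k\theta)\,e+\sin(k\theta)\,e',\qquad
v_k:=\sin(k\theta)\,e-\cos(k\theta)\,e',\qquad 0\le k\le m .$$
Then $v_k\in\mathcal D$, $v_k\perp u_k$, and $u_{k-1}=(\cos\theta)u_k+(\sin\theta)v_k$.

Suppose that the component of the residual in the plane of $e,e'$ is $ce=cu_0$, with $c>0$. Apply (1.2) with $v_1,\dots,v_m$ in turn. After $k$ steps this component is $c(\cos\theta)^ku_k$, and all other coordinates are unchanged. In particular:

- **(a)** both coordinates in the plane stay in $[0,c]$;
- **(b)** the inner product at step $k$ is $c(\cos\theta)^{k-1}\sin\theta\ge c\lambda(m)/(2m)$, because $\sin\theta\ge2\theta/\pi$;
- **(c)** the final component is $c\lambda(m)\,2^{-1/2}(e+e')$.

By Bernoulli's inequality,
$$1\ge\lambda(m)\ge\Big(1-\frac{\theta^2}{2}\Big)^m\ge1-\frac{\pi^2}{32m}\ge1-\frac1{2m}. \tag{3.2}$$

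Now let $\tau\in\mathcal V$, and fix blocks $Q_s$ with $\sum_s\varepsilon_s<\infty$. The next lemma selects the times at which we split.

**Lemma 3.1.** *There exist $s_0\ge1$ and, for each $s\ge s_0$, a positive integer $m_s$ and a set $R_s\subset Q_s$ such that*
$$\sum_{s\ge s_0}\frac1{m_s}\le1,\qquad |R_s|=2^sm_s,\qquad
t_n\le\frac1{4m_s}\quad(n\in R_s).$$

*Proof.* Choose $s_0$ with $\sum_{s\ge s_0}\varepsilon_s\le1/8$. For $s\ge s_0$ put $m_s:=\lfloor1/(4\varepsilon_s)\rfloor$. Then $1/(8\varepsilon_s)\le m_s\le1/(4\varepsilon_s)$, which gives the first assertion.

The mean of $t_n^2$ over $Q_s$ is the product of the two summands of $\varepsilon_s$, so it is at most $\varepsilon_s^2/4$. Hence at least three quarters of the indices $n\in Q_s$ satisfy $t_n\le\varepsilon_s\le1/(4m_s)$. Since $2^sm_s\le2^s/(4\varepsilon_s)\le|Q_s|/4$, we can choose $R_s$ among these indices. ∎

*Proof of necessity in Theorem 1.1.* Put $R_s:=\emptyset$ for $s<s_0$, and
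$$f:=2^{-s_0/2}\sum_{j=1}^{2^{s_0}}e_j+\sum_{s=1}^\infty2^{-s/2}\sum_{n\in Q_s\setminus R_s}t_nd_n .$$
The squared norm of the second term is at most $\sum_s\varepsilon_s$, so $f\in H$. Define $f_n$ by (1.2), with the following choices of $\varphi_n$.

1. For $n\in Q_s\setminus R_s$ take $\varphi_n:=d_n$. This step erases the coordinate at $d_n$ and changes nothing else.
2. For $s\ge s_0$ divide $R_s$ into $2^s$ groups of $m_s$ indices. At the times in the $j$th group, taken in increasing order, perform the splitting in $m_s$ steps with $e=e_j$ and $e'=e_{2^s+j}$.

For fixed $s$ the $2^s$ splittings take place in mutually orthogonal planes, which are also orthogonal to every $d_n$. They therefore interfere neither with each other nor with the erasing steps. By (c) and induction on $s\ge s_0$, the component of $f_{q_{s-1}}$ in the closed span of the $e_j$ is
$$\rho_s2^{-s/2}\sum_{j=1}^{2^s}e_j,\qquad
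\text{where}\quad\rho_{s_0}:=1,\quad\rho_{s+1}:=\rho_s\lambda(m_s). \tag{3.3}$$
By (3.2) and Lemma 3.1,
$$1\ge\rho_s\ge1-\sum_{r\ge s_0}\frac1{2m_r}\ge\frac12 .$$
Thus $\|f_{q_{s-1}}\|\ge1/2$ for all $s\ge s_0$, and $f_n$ does not tend to zero.

It remains to check (1.1). Let $n\in Q_s$. All coordinates of $f_{n-1}$ lie in $[0,2^{-s/2}]$. For the $d_k$ this holds because the coordinates with $k<n$ are already zero. For the $e_j$ it follows from (3.3) and (a) if $s\ge s_0$, and from the definition of $f$ if $s<s_0$. So (3.1) gives
$$\sup_{g\in\mathcal D}|\langle f_{n-1},g\rangle|\le2^{-s/2}.$$
If $n\notin R_s$, then $\langle f_{n-1},\varphi_n\rangle=t_n2^{-s/2}$. If $n\in R_s$, then (b) with $c=\rho_s2^{-s/2}$ and Lemma 3.1 give
$$\langle f_{n-1},\varphi_n\rangle\ge\frac{\rho_{s+1}2^{-s/2}}{2m_s}\ge\frac{2^{-s/2}}{4m_s}\ge t_n2^{-s/2}.$$
In both cases (1.1) holds. We have constructed a divergent realization of the WGA, and Theorem 1.1 is proved. ∎

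## References

[BK] P. A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[DT] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[J] L. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[KP] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, arXiv:1508.05029.

[LT] E. D. Livshits and V. N. Temlyakov, *On convergence of weak greedy algorithms*, Trudy Mat. Inst. Steklova **232** (2001), 236–247.

[N] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467.

[RW] L. Rejtö and G. G. Walter, *Remarks on projection pursuit regression and density estimation*, Stochastic Anal. Appl. **10** (1992), 213–222.

[ST] A. S. Spivak and V. N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064.

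[T1] V. N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[T2] V. N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, IMI Preprint 2000:21; Adv. Comput. Math. **17** (2002), 269–280. Numbering refers to the preprint.

[T3] V. N. Temlyakov, *Greedy Approximation*, Cambridge University Press, 2011.
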